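\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\snorm}[1]{\|#1\|_{\star}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hz}{\hat z}
\newcommand{\hs}{\hat s}

\title{Variance Reduction for Every Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that solves an arbitrary linear program with
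constraint matrix $A\in\R^{m\times n}$, up to a relative change of $\eps$ in
each coefficient and an additive slack $\delta$, in time
$\Ot(\nnz(A)+\sqrt{\nnz(A)(m+n)}/\eps)$. The size of the coefficients, the
size of the solution and $1/\delta$ enter only through logarithms. More
generally, each coefficient may have its own tolerance. The running time is
then $\nnz(A)$ plus the sum of the Euclidean norms of the rows and columns of
the matrix of coefficient-to-tolerance ratios. In particular, dense
$n\times n$ programs can be solved to relative tolerance $1/\sqrt n$ in nearly
linear time. This frees the variance-reduced rate of Carmon, Jin, Sidford and
Tian from any choice of geometry. It replaces the largest payoff in their
bound for matrix games by the root mean square payoff, and extends their rate
to all $\ell_p$-$\ell_q$ games. The algorithm simulates a log-barrier flow one
matrix entry at a time.
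\end{abstract}

\section{Introduction}

First-order methods for linear programs and bilinear games begin with a choice
of geometry. One fixes a norm for each player, and the running time depends
polynomially on the size of the matrix and of the solution in those norms.
Variance reduction inherits this dependence. Carmon, Jin, Sidford and
Tian~\cite{CJST19} solve $\min_x\max_y y^\top Ax$ to additive error $\eps$ in
time
\begin{equation}\label{eq:cjst}
\Ot\Big(\nnz(A)+\sqrt{\nnz(A)(m+n)}\cdot L/\eps\Big)
\end{equation}
in three geometries, each with its own gradient estimator and its own matrix
norm $L$. They point to $\ell_\infty$-$\ell_1$ games as a case where a
suitable regularizer is much harder to find. Matrix games are equivalent to
linear programs, but the reduction inflates $L/\eps$ by the size of the
solution, so~\eqref{eq:cjst} says little about a badly scaled program.

We show that this rate holds for every linear program, with no geometry and no
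$L$. Given a feasible system $Ax\le b$, $x\ge0$, with coefficients of
arbitrary signs, we find $x\ge 0$ such that
\begin{equation}\label{eq:goal}
Ax-b\le Ex+f+\delta\one .
\end{equation}
Here $E\ge0$ and $f\ge0$ are prescribed tolerances for the nonzero entries of
$A$ and $b$. Thus $x$ exactly solves a system whose coefficients lie within
tolerance of the given ones, apart from a slack $\delta$ that costs only
logarithmic factors. Let $\snorm{Q}$ be the sum of the Euclidean norms of all
rows and columns of $Q$. Our running time (Theorem~\ref{thm:lp}) is
\begin{equation}\label{eq:general}
\Ot\Big(\nnz(A)+\big\|\,[A\ b]\,/\,[E\ f]\,\big\|_\star\Big),
\end{equation}
where the division is entrywise.

The choice $E=\eps|A|$, $f=\eps|b|$ is the componentwise relative backward
error of numerical analysis~\cite{OP64,Ger81}. This error measure does not
change when rows or columns are rescaled. For it, \eqref{eq:general} becomes
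\begin{equation}\label{eq:ours}
\Ot\Big(\nnz(A)+\frac{D(A)}{\eps}\Big),\qquad
D(A):=\sum_i\sqrt{\nnz(A_{i:})}+\sum_j\sqrt{\nnz(A_{:j})}
\le\sqrt{2\,\nnz(A)(m+n)}.
\end{equation}

\subsection{Our approach}

We reduce to a symmetric game: given a skew-symmetric $M$ and a tolerance $E$,
find a nonzero $z\ge0$ with $(M+E)z$ almost nonnegative. Give each coordinate
$v$ a weight $w_v$ and a slack $s_v$, and consider the flow
\begin{equation}\label{eq:ideal}
z_v=\frac{w_v}{s_v},\qquad \dot s=(M+E)z,\qquad s(0)=\one .
\end{equation}
As long as the slacks are positive, $Z=\int z\,dt$ satisfies
$(M+E)Z\ge-\one$. Once $Z$ is polynomially large, normalizing it solves the
problem. Moreover, $z^\top Mz=0$, so
\begin{equation}\label{eq:ideal-potential}
\frac{d}{dt}\sum_v w_v\log s_v=z^\top Ez .
\end{equation}
While $Z$ is polynomially bounded, this potential is $\Ot(\sum_v w_v)$. Our
plan is to simulate the flow so that each operation is matched by a constant
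gain in potential. The running time is then $\Ot(\sum_v w_v)$, however long
the flow runs and however different the speeds of its coordinates. It remains
to make the weights small.

The first ingredient is an entrywise variance-reduced estimator. Each nonzero
entry $M_{vu}$ keeps a reference copy of $z_u$, accurate to a factor
$1\pm\theta$, and the copies drive the flow. At random times, at rate about
$E_{vu}z_uz_v$, the entry corrects $s_v$ by a multiple of the difference
between $z_u$ and its copy. By~\eqref{eq:ideal-potential}, the potential can
pay for samples at this rate.

The second ingredient is the rule for refreshing a copy. We give the copy a
weight of its own in the potential. When it drifts too far from the truth, we
replace \emph{both} the true slack and the copied slack by their weighted
average. Averaging conserves total slack, so it adds no error to the output.
It also raises the potential, because the logarithm is strictly concave. Hence
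refreshes pay for themselves.

To see the resulting rate, suppose $E=\eps|M|$, every row has $\nu$ nonzeros
and every weight is $w$. A sample changes a slack by a relative amount of
about $\theta/(\eps w)$, and its variance costs $\theta^2/(\eps^2w)$ in
potential. A copy has weight about $w/\nu$, so a refresh earns about
$w\theta^2/\nu$. We need the cost to be at most a small constant and the
earning to be at least a constant. Both hold, with $\theta\le1$, for
$w\approx\nu+\sqrt\nu/\eps$. This gives~\eqref{eq:ours}.

\subsection{Running time compared with prior art}

\paragraph{Comparison with general linear programming methods.}
First-order methods for general linear programs, with or without variance
reduction, have running times polynomial in norms of the data and the
solution, or in Hoffman-type constants~\cite{AHLL23,LY21}. Interior point
methods avoid these parameters and reach high accuracy, but their bounds are
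superlinear in the input size except on very tall dense
instances~\cite{CLS19,B21}. We know of no published nearly linear time bound
for~\eqref{eq:goal} with arbitrary signs, even for constant $\eps$. For a
dense $n\times n$ program, our bound is $\Ot(n^2+n^{1.5}/\eps)$. When
$\eps\le 1/\sqrt n$, this is $\sqrt n$ times less than the cost of $1/\eps$
matrix-vector products.

\paragraph{Comparison with methods for matrix games.}
Mirror-prox~\cite{Nem04} takes time $\Ot(\nnz(A)L/\eps)$, and sublinear
methods~\cite{GK95,CHW12} take time $\Ot((m+n)L^2/\eps^2)$. For
$\ell_1$-$\ell_1$ games these bounds and~\eqref{eq:cjst} have
$L=\max_{ij}|A_{ij}|$. We obtain $\Ot(\nnz(A)+\snorm{A}/\eps)$
(Theorem~\ref{thm:games}). This implies~\eqref{eq:cjst} with $L$ equal to the
root mean square of the nonzero entries. It is incomparable with later
improvements for numerically sparse~\cite{CJST20} and tall~\cite{CJJS24}
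matrices.

\paragraph{Comparison with width-independent methods.}
Scale-free bounds are classical when all coefficients are nonnegative. Pure
packing and covering programs can be solved in time
$\Ot(\nnz(A)+(m+n)/\eps^2)$~\cite{KY14} or
$\Ot(\nnz(A)/\eps)$~\cite{AO19,WRM16}. For mixed programs the published bounds
are $\Ot(\nnz(A)/\eps^2)$~\cite{You14},
$\Ot(\nnz(A)/\eps+m/\eps^2+n/\eps^3)$~\cite{CQ18}, and $\Ot(\nnz(A)/\eps)$
times the width~\cite{BSW19}. These programs are special cases
of~\eqref{eq:goal}. Up to logarithms, \eqref{eq:ours} is never worse than any
of these bounds.

\subsection{Additional contributions}

We give three further results. First, we find a separating hyperplane in time
governed by a scale-free margin, which is at least the margin in every
$\ell_p$ norm. Second, we allow $\ell_p$-norm constraints and
deduce~\eqref{eq:cjst} for $\ell_p$-$\ell_q$ games for all
$p,q\in[1,\infty]$, with $L$ the corresponding operator norm of $|A|$. This
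covers the three setups of~\cite{CJST19}. It also covers
$\ell_\infty$-$\ell_1$ games, where it improves the $\Ot(\nnz(A)L/\eps)$ bound
of Sherman~\cite{She17}. Third, we observe that a general polynomial
improvement of the second term in~\eqref{eq:ours} would yield a linear system
solver polynomially faster than conjugate gradients.

\subsection{Related work}

The closest work is~\cite{CJST19}. From it we take the idea of an estimator
whose variance shrinks with the distance to a reference point, together with a
pull toward that point that absorbs the variance. Similar pulls appear
in~\cite{All17,AM22}, and our averaging step is a local version of them.
Sampling single entries with iterate-dependent probabilities appears
in~\cite{CJST20}, which also implies the case $p=q=2$ of our extension
of~\eqref{eq:cjst}. Keeping one reference value per summand is the idea of
SAGA~\cite{DBL14}. Lazy and randomized updates are standard in packing and
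covering solvers~\cite{KY14,You14,CQ18}.

Differential equations for symmetric games go back to Brown and von
Neumann~\cite{BvN50}. For $E=0$, the flow~\eqref{eq:ideal} is continuous-time
follow-the-regularized-leader with a logarithmic barrier,
and~\eqref{eq:ideal-potential} is a conservation law of the kind studied
in~\cite{MPP18}. Even et al.~\cite{E21} use Poisson clocks to simulate
accelerated dynamics without discretization error.

Sidford and Tian~\cite{ST18} improve on~\cite{She17} for $\ell_\infty$
regression with sparse columns and many more variables than constraints. A
separate line of work counts matrix-vector products rather than time, for
matrix games~\cite{KOS26,WF26} and for packing and covering
programs~\cite{DK26}. Our method is sequential, and we make no claim about its
parallel depth.

\subsection{Paper outline}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:framework}
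presents and analyzes the algorithm for symmetric games.
Section~\ref{sec:apps} applies it to linear programs and matrix games.
Section~\ref{sec:ext} treats norm constraints, $\ell_p$-$\ell_q$ games and
linear systems.

\section{Notation}\label{sec:notation}

\paragraph{Vectors and matrices.}
Absolute values and inequalities are entrywise. We write $\one$ for the
all-ones vector and $\Delta^d$ for the probability simplex. A matrix $A$ has
rows $A_{i:}$, columns $A_{:j}$ and $\nnz(A)$ nonzero entries, and
$\norm{A}_{\max}=\max_{ij}|A_{ij}|$. For $Q\in\R^{m\times n}$ let
\[
\snorm{Q}:=\sum_i\norm{Q_{i:}}_2+\sum_j\norm{Q_{:j}}_2 .
\]
This norm is monotone in $|Q|$. It is at most $2\sum_{ij}|Q_{ij}|$, and by
Cauchy--Schwarz it is at most $\sqrt{2(m+n)}\,\norm{Q}_F$. The quantity $D(A)$
in~\eqref{eq:ours} is the $\star$-norm of the 0/1 sparsity pattern of $A$. We
assume that an input matrix $A$ has no zero row or column, so
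$m+n\le D(A)\le2\,\nnz(A)$. Theorems~\ref{thm:sym} and~\ref{thm:lp} do not use
this assumption.

\paragraph{Tolerances.}
A \emph{tolerance} for a matrix or vector $A$ is a nonnegative $E$ with the
same support. We write $A/E$ for the entrywise ratio, taken to be zero off the
support. A vector $x\ge0$ is \emph{$(\eps,\delta)$-feasible} for $Ax\le b$ if
\[
Ax-b\le\eps(|A|x+|b|)+\delta\one .
\]

\paragraph{Model.}
We work in exact real arithmetic, with elementary functions and uniform random
numbers at unit cost. All our algorithms are Las Vegas: the output is always
correct, and running times are expectations. The notation $\Ot$ hides factors
polylogarithmic in the dimensions, the inverse accuracies, and the stated
bounds on the input and the solution.

\section{Scale-free variance reduction framework}\label{sec:framework}

Throughout this section $M\in\R^{d\times d}$ is skew-symmetric and $E$ is a
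symmetric tolerance for $M$. Until Section~\ref{ssec:full} we assume that $M$
has no zero row. Section~\ref{ssec:flow} defines the process,
Section~\ref{ssec:count} bounds its length, and Section~\ref{ssec:acc} bounds
its error.

\subsection{The barrier flow with reference copies}\label{ssec:flow}

\paragraph{Weights.}
Each nonzero entry $M_{vu}$ defines an \emph{arc} $e=(u\to v)$. We write
$M_e=M_{vu}$ and $E_e=E_{vu}$, and $\bar e$ for the reverse arc. In a formula
about an arc $e$, the letters $u$ and $v$ denote its tail and head. The arcs
entering and leaving $v$ form the sets $\In(v)$ and $\Out(v)$. Define
\begin{gather*}
a_e=\frac{|M_e|}{E_e},\qquad
\rho_v=\Big(\sum_{e\in\In(v)}a_e^2\Big)^{1/2},\qquad
\mu_e=100\Big(1+\frac{a_e^2}{\rho_v}\Big),\\
\theta_e=\mu_e^{-1/2},\qquad
w_v=\rho_v+\sum_{e\in\Out(v)}\mu_e .
\end{gather*}
Here $\mu_e$ is the weight of the copy held by $e$, and $\theta_e$ is its
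accuracy. The definitions give
\begin{equation}\label{eq:weights}
\theta_e\le\frac1{10},\qquad a_e\theta_e\le\frac{\sqrt{w_v}}{10},\qquad
w_v\ge1+\rho_v,\qquad
W:=\sum_vw_v=100\,\nnz(M)+101\sum_v\rho_v .
\end{equation}
Given an integer $k\ge1$, set
\[
\ell=\log(4d(k+1)),\qquad
H=\big\lceil 4W\big(10\log(2^{k+1}W)+(\ell+1)k\big)\big\rceil .
\]

\paragraph{State and flow.}
Coordinate $v$ holds a slack $s_v$, an accumulated tolerance $r_v$, a power of
two $\bar r_v$ with $\bar r_v\le r_v\le2\bar r_v$, and an output value $Z_v$.
Arc $e=(u\to v)$ holds a copy $\hs_e$ of $s_u$. We write
\[
z_v=w_v/s_v,\qquad \hz_e=w_u/\hs_e ,
\]
and call $e$ \emph{stale} if $|s_u/\hs_e-1|\ge\theta_e$. Between updates, the
copies and the $\bar r_v$ stay fixed while
\begin{equation}\label{eq:flow}
\dot s_v=\sum_{e\in\In(v)}(M_e+E_e)\hz_e,\qquad
\dot r_v=\sum_{e\in\In(v)}E_e\hz_e,\qquad
\dot Z_v=z_v .
\end{equation}

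\paragraph{Gradient estimator.}
Arc $e$ is sampled at rate $\lambda_e$ and then adds $J_e$ to $s_v$, where
\begin{equation}\label{eq:est}
\sigma_e=\hz_{\bar e}+\frac{\ell w_v}{\bar r_v},\qquad
\lambda_e=E_e\hz_e\sigma_e,\qquad
J_e=\frac{M_e(z_u-\hz_e)}{\lambda_e}.
\end{equation}
Note that $\hz_{\bar e}$ is a copy of $z_v$. The first term of $\sigma_e$
keeps $J_e$ small compared with the slack $s_v$. The second keeps it small
compared with $r_v$, which is the error that row $v$ may incur. The rates
$\lambda_e$ are constant between updates.

\begin{algo}[$\mathtt{BarrierFlow}(M,E,k)$]\label{alg:flow}
Set all $s_v,\hs_e,r_v,\bar r_v$ to $1$, and set $Z=0$. Perform the following
\emph{round} up to $H$ times, and report failure if no round returns.
\begin{enumerate}
\item Let $h\ge0$ be the first time at which, under~\eqref{eq:flow}, some arc
is stale or some $r_v$ equals $2\bar r_v$. Draw an exponential random variable
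$\xi$ with rate $\sum_e\lambda_e$. Follow~\eqref{eq:flow} for time
$\min\{h,\xi\}$.
\item \emph{Sample.} If $\xi<h$, choose an arc $e$ with probability
proportional to $\lambda_e$, and set $s_v\gets s_v+J_e$ using the current
value of $z_u$.
\item \emph{Refresh.} Otherwise, if there is a stale arc, choose one such $e$
and set both $s_u$ and $\hs_e$ to
\[
\frac{w_us_u+\mu_e\hs_e}{w_u+\mu_e}.
\]
\item \emph{Double.} Otherwise, choose $v$ with $r_v=2\bar r_v$ and double
$\bar r_v$. If now $\bar r_v=2^k$, return $Z$.
\end{enumerate}
\end{algo}

An update may make other arcs stale. In that case $h=0$ in the next round, so
no time passes and no sample is taken until no arc is stale.

\begin{lemma}\label{lem:basic}
All slacks and copies stay positive. While time is passing, and immediately
before every sample, every arc satisfies
\begin{equation}\label{eq:basic}
0.9\,z_u\le\hz_e\le1.1\,z_u,\qquad
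|J_e|\le\frac{\sqrt{w_v}}{5\sigma_e}\le\frac{s_v}{4}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the rounds. At the stated times,
$\hz_e/z_u=s_u/\hs_e$ lies in $[1-\theta_e,1+\theta_e]$. This gives the first
bound, and also $|z_u-\hz_e|\le\theta_ez_u\le2\theta_e\hz_e$.
By~\eqref{eq:weights},
$|J_e|\le2a_e\theta_e/\sigma_e\le\sqrt{w_v}/(5\sigma_e)$. The last bound
follows from $\sigma_e\ge\hz_{\bar e}\ge0.9\,w_v/s_v$ and $w_v\ge1$.

Every coordinate has an outgoing arc, so the flow keeps its slack close to a
positive copy. Samples preserve positivity by~\eqref{eq:basic}, and refreshes
average positive numbers.
\end{proof}

The proof shows that one round can at most double the largest slack or copy,
and can at most halve the smallest. Also $h\le2^k/\dot r_v$ for every $v$, and
there are at most $H$ rounds. Hence all random variables below are bounded. We
use the standard \emph{compensation formula}
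\begin{equation}\label{eq:comp}
\Ex\sum_{\text{samples }(e,t)}\phi_e(t)=\Ex\int\sum_e\lambda_e\phi_e(t)\,dt,
\end{equation}
valid whenever $\phi_e(t)$ is bounded and is determined by the earlier rounds
and the time elapsed in the current round (see Appendix~\ref{app:comp}).

Define the \emph{pooled slack} and the \emph{sampling noise} of coordinate $v$
by
\[
S_v=s_v+\sum_{e\in\Out(v)}\frac{\mu_e}{w_v}\hs_e,\qquad
N_v=\sum_{\text{samples of }e\in\In(v)}J_e
-\int\sum_{e\in\In(v)}\lambda_eJ_e\,dt ,
\]
where the sum and the integral in $N_v$ run over the past.

\begin{lemma}\label{lem:pool}
At all times $S_v>0$ and
\begin{equation}\label{eq:pool}
S_v\le1+[MZ]_v+r_v+N_v,\qquad 0.9\,[EZ]_v\le r_v-1\le1.1\,[EZ]_v .
\end{equation}
\end{lemma}
\begin{proof}
Initially $S_v\le2$, because $\sum_{e\in\Out(v)}\mu_e\le w_v$. A refresh
preserves $w_us_u+\mu_e\hs_e$, so it changes no pooled slack.
By~\eqref{eq:est}, $M_e\hz_e+\lambda_eJ_e=M_ez_u$. The flow and the samples
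therefore change $S_v$ by exactly $[MZ]_v+(r_v-1)+N_v$. The bounds on $r_v$
follow by integrating~\eqref{eq:flow} and using~\eqref{eq:basic}.
\end{proof}

\subsection{The number of rounds}\label{ssec:count}

\begin{proposition}\label{prop:count}
The expected number of rounds of Algorithm~\ref{alg:flow} is at most $H/4$. In
particular, the algorithm reports failure with probability at most $1/4$.
\end{proposition}
\begin{proof}
We track the potential
\[
\Phi=\sum_vw_v\log s_v+\sum_e\mu_e\log\hs_e ,
\]
which starts at zero.

\paragraph{Refreshes.}
Consider a refresh of $e$. Write $w=w_u$ and $\mu=\mu_e$, and let $s$ and
$\hs$ be the old values of $s_u$ and $\hs_e$. Since $w\ge\mu$, the new common
value is an average of $s$ and $(s+\hs)/2$ with weights $w-\mu$ and $2\mu$. By
concavity, $\Phi$ increases by at least
\[
2\mu\log\frac{s+\hs}{2}-\mu\log s-\mu\log\hs
=\mu\log\Big(1+\frac{(x-1)^2}{4x}\Big),\qquad x=\frac{s}{\hs}.
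\]
The function $(x-1)^2/x$ increases as $x$ moves away from $1$, and
$|x-1|\ge\theta_e$. So the increase is at least
$\mu\log(1+\theta_e^2/4.4)\ge\mu\theta_e^2/5=1/5$.

\paragraph{Flow and samples.}
Along the flow, $\dot\Phi=\sum_ez_v(M_e+E_e)\hz_e$. A sample of $e$ changes
$\Phi$ by
\[
w_v\log(1+J_e/s_v)\ge z_vJ_e-z_v^2J_e^2/w_v ,
\]
since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$. By~\eqref{eq:est},
\eqref{eq:basic} and $\sigma_e\ge0.9z_v$,
\[
\lambda_ez_vJ_e=z_vM_e(z_u-\hz_e),\qquad
\frac{\lambda_ez_v^2J_e^2}{w_v}\le\frac{E_e\hz_ez_v^2}{25\sigma_e}
\le\frac{E_e\hz_ez_v}{20}.
\]
By~\eqref{eq:comp}, the expected change in $\Phi$ due to the flow and the
samples is at least the expected time integral of
\[
\sum_ez_vM_ez_u+\frac{19}{20}\sum_eE_e\hz_ez_v
\ \ge\ \frac12\sum_eE_e\hz_e\hz_{\bar e}.
\]
Here we used $\sum_ez_vM_ez_u=z^\top Mz=0$ and $\hz_{\bar e}\le1.1z_v$.
Doublings do not change $\Phi$. So at the end of the run,
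\begin{equation}\label{eq:lower}
\Ex\Phi\ge\frac15\,\Ex[\#\text{refreshes}]
+\frac12\,\Ex\int\sum_eE_e\hz_e\hz_{\bar e}\,dt .
\end{equation}

\paragraph{Range of the potential.}
Let $m_v=w_v+\sum_{e\in\Out(v)}\mu_e$, which lies in $[w_v,2w_v]$. By
concavity,
\[
w_v\log s_v+\sum_{e\in\Out(v)}\mu_e\log\hs_e
\le m_v\log\frac{w_vS_v}{m_v}\le m_v\log S_v .
\]
We always have $r_v\le2^k$. Since $a_e\le\rho_v$ for $e\in\In(v)$,
Lemma~\ref{lem:pool} gives $[MZ]_v\le\rho_v[EZ]_v\le2^{k+1}\rho_v$.
By~\eqref{eq:comp}, $\Ex N_v=0$ at the end of the run. Thus
$\Ex S_v\le2^{k+1}(1+\rho_v)\le2^{k+1}W$, and Jensen's inequality yields
\begin{equation}\label{eq:upper}
\Ex\Phi\le2W\log(2^{k+1}W).
\end{equation}

\paragraph{Counting.}
By~\eqref{eq:comp} and~\eqref{eq:est},
\[
\Ex[\#\text{samples}]=\Ex\int\sum_eE_e\hz_e\hz_{\bar e}\,dt
+\ell\sum_vw_v\,\Ex\int\frac{\dot r_v}{\bar r_v}\,dt .
\]
Each of the $k$ values $1,2,\dots,2^{k-1}$ of $\bar r_v$ contributes at most
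$1$ to the last integral. There are at most $dk\le Wk$ doublings. Together
with~\eqref{eq:lower} and~\eqref{eq:upper}, this bounds the expected number of
rounds by $10W\log(2^{k+1}W)+(\ell+1)kW\le H/4$. The second claim is Markov's
inequality.
\end{proof}

\subsection{Accuracy}\label{ssec:acc}

\begin{proposition}\label{prop:acc}
With probability at least $3/4$, the final vector $Z$ satisfies
$(M+3E)Z\ge-3\cdot\one$.
\end{proposition}
\begin{proof}
Fix $v$ and $B\in\{1,2,4,\dots,2^k\}$, and consider only the rounds that begin
with $\bar r_v\le B$. In these rounds $r_v\le2B$, and
$\sigma_e\ge\ell w_v/B$ for $e\in\In(v)$. So~\eqref{eq:basic} gives
\[
|J_e|\le\frac{B}{5\ell},\qquad
\lambda_eJ_e^2\le\frac{E_e\hz_ew_v}{25\sigma_e}\le\frac{B}{25\ell}E_e\hz_e .
\]
The accumulated variance $V=\int\sum_{e\in\In(v)}\lambda_eJ_e^2\,dt$ is
therefore at most $Br_v/(25\ell)\le2B^2/(25\ell)$.

Let $\beta=2\ell/B$ and $Y=\exp(\beta N_v-\beta^2V)$. Along the flow,
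\[
\dot Y=-Y\sum_{e\in\In(v)}\lambda_e(\beta J_e+\beta^2J_e^2).
\]
A sample of $e\in\In(v)$ changes $Y$ by
$Y(\exp(\beta J_e)-1)\le Y(\beta J_e+\beta^2J_e^2)$, because
$|\beta J_e|\le1$. By~\eqref{eq:comp}, $\Ex Y\le1$ at the end of the rounds
under consideration. Since $\beta^2V\le\ell$, Markov's inequality shows that
at that moment
\[
\Pr[N_v\ge B]\le\exp(-2\ell+\ell)=\frac{1}{4d(k+1)} .
\]

Take a union bound over $v$ and $B$, and for each $v$ use the final value of
$\bar r_v$ as $B$. With probability at least $3/4$, the run ends with
$N_v\le\bar r_v\le r_v$ for all $v$. In that case Lemma~\ref{lem:pool} gives
\[
0<S_v\le1+[MZ]_v+2r_v\le3+[MZ]_v+2.2\,[EZ]_v .\qedhere
\]
\end{proof}

\subsection{Full algorithm and complexity analysis}\label{ssec:full}

\begin{theorem}\label{thm:sym}
Let $M\in\R^{d\times d}$ be skew-symmetric, let $E$ be a symmetric tolerance
for $M$, and let $\delta\in(0,1)$. Put $\Gamma=d+\nnz(M)+\snorm{M/E}$. We can
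find $z\in\Delta^d$ with
\[
(M+E)z\ge-\delta\norm{E}_{\max}\one
\]
in expected time $O(\Gamma\log^3(2\Gamma/\delta))$.
\end{theorem}
\begin{proof}
If row $v$ of $M$ is zero, so is column $v$, and we return the $v$th unit
vector. Otherwise let $k=\lceil\log_2(1+2/\delta)\rceil$. Run
$\mathtt{BarrierFlow}(M,E/3,k)$ until it returns a vector $Z$ with
$(M+E)Z\ge-3\cdot\one$, a condition we check in time $O(\nnz(M))$. By
Propositions~\ref{prop:count} and~\ref{prop:acc}, each attempt succeeds with
probability at least $1/2$. On return some $r_v$ equals $2^k$, so
Lemma~\ref{lem:pool} gives
\[
2/\delta\le2^k-1\le\tfrac{1.1}{3}\norm{E}_{\max}\norm{Z}_1 .
\]
Hence $z=Z/\norm{Z}_1$ has the required property.

We now describe the implementation. Each coordinate stores the slopes
$\dot s_v$ and $\dot r_v$, the time at which it was last touched, and the
values $s_v,r_v,Z_v$ at that time. Between touches $s_v$ and $r_v$ are affine
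in time, and $\int w_v/s_v\,dt$ has a closed form. So a coordinate can be
brought up to date in time $O(1)$.

Each coordinate keeps the thresholds $(1\pm\theta_e)\hs_e$ of its outgoing
arcs in two heaps. From these and its slopes, it computes the next time at
which it requires a refresh or a doubling. A global heap of these $d$ times
provides $h$. A binary tree of partial sums of the $\lambda_e$ provides the
total rate and the sampled arc.

A sample changes one slack. A refresh of $e=(u\to v)$ changes $s_u$, $\hs_e$,
the two slopes of $v$, and the rates $\lambda_e$ and $\lambda_{\bar e}$. Both
take time $O(\log d)$. A doubling at $v$ changes the rates of the arcs in
$\In(v)$, for at most $k\,\nnz(M)$ changes over the whole run. An attempt thus
takes time $O((H+k\,\nnz(M))\log d)$. The bound follows because
$W=O(\Gamma)$ by~\eqref{eq:weights}.
\end{proof}

\section{Application to linear programs}\label{sec:apps}

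We first derive the general guarantee~\eqref{eq:general}. The remaining
results of this section follow from particular choices of the tolerance.

\subsection{General linear programs}

\begin{theorem}\label{thm:lp}
Let $A\in\R^{m\times n}$ and $b\in\R^m$ have tolerances $E$ and $f$ whose
entries are at most $U\ge1$. Let $R\ge1$ and $\delta\in(0,1]$, and put
\[
\Gamma=m+n+\nnz(A)+\big\|\,[A\ b]/[E\ f]\,\big\|_\star .
\]
In expected time $O(\Gamma\log^3(\Gamma RU/\delta))$ we can find either
\begin{enumerate}
\item[(i)] a point $x\ge0$ with $Ax-b\le Ex+f+\delta\one$, or
\item[(ii)] a vector $y\ge0$ with $y^\top(Ax-b)>0$ for all $x\ge0$ such that
$\norm{x}_1\le R$.
\end{enumerate}
In particular, the outcome is (i) whenever $Ax\le b$ has a solution $x\ge0$
with $\norm{x}_1\le R$.
\end{theorem}
\begin{proof}
Let $\delta_1=\delta/3$ and $\zeta=\delta_1/(28R)$, and define
\[
G=\begin{pmatrix}A&-b-\delta_1\one\\ \one^\top&-2R\end{pmatrix},\qquad
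F=\begin{pmatrix}E&f+\delta_1\one\\ \frac12\one^\top&R\end{pmatrix},\qquad
M=\begin{pmatrix}0&(G-F/2)^\top\\-(G-F/2)&0\end{pmatrix}.
\]
Give each nonzero entry of $M$ the corresponding entry of $F/2$ as its
tolerance. On the support of $F$ we have $|G-F/2|/(F/2)\le2|G|/F+1$. The
ratios $|G|/F$ equal $2$ in the last row, and are at most $|b_i|/f_i+1$ in the
rest of the last column. So the parameter of Theorem~\ref{thm:sym} is
$O(\Gamma)$.

We apply that theorem with additive error $\zeta$. It yields nonnegative
vectors $X=(x',t)\in\R^{n+1}$ and $Y=(y,y_0)\in\R^{m+1}$ with
$\norm{X}_1+\norm{Y}_1=1$ and
\[
G^\top Y\ge-\zeta\one,\qquad (G-F)X\le\zeta\one .
\]

Suppose $\norm{Y}_1\ge1/2$, and let $x\ge0$ satisfy $\norm{x}_1\le R$. Then
\[
-2R\zeta\le Y^\top G\binom{x}{1}
=y^\top(Ax-b)-\delta_1\norm{y}_1+y_0(\norm{x}_1-2R)
\le y^\top(Ax-b)-\frac{\delta_1}{2}.
\]
Since $2R\zeta<\delta_1/2$, the vector $y$ satisfies (ii).

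Otherwise $\norm{x'}_1+t>1/2$. The last row of $(G-F)X\le\zeta\one$ gives
$\norm{x'}_1\le6Rt+2\zeta$, so $t\ge1/(28R)$. Dividing the other rows by $t$
shows that $x=x'/t$ satisfies
\[
Ax-b\le Ex+f+(2\delta_1+28R\zeta)\one=Ex+f+\delta\one .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rel}
Let $\eps,\delta\in(0,1)$ and $R\ge1$. In time $\Ot(\nnz(A)+D(A)/\eps)$ we can
find an $(\eps,\delta)$-feasible point for $Ax\le b$, or a certificate as in
(ii). If $\min\{c^\top x: Ax\le b,\ x\ge0\}$ has value $\mathrm{OPT}$ and a
minimizer of $\ell_1$ norm at most $R$, then in the same time we can find an
$(\eps,\delta)$-feasible $x$ with
\[
c^\top x\le\mathrm{OPT}+\eps(|c|^\top x+|\mathrm{OPT}|)+3\delta .
\]
\end{corollary}
\begin{proof}
For the first claim take $E=\eps|A|$ and $f=\eps|b|$. For the second, append
the constraint $c^\top x\le v$ and bisect on $v$, starting from
$|\mathrm{OPT}|\le R\norm{c}_\infty$. Outcome (ii) implies $v<\mathrm{OPT}$,
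so the search obtains outcome (i) for some $v\le\mathrm{OPT}+\delta$. The
bound follows since $v+\eps|v|$ is increasing in $v$.
\end{proof}

If $b$ has no zero entry, the choice $\delta=\eps\min\{1,\min_i|b_i|\}$ turns
the additive slack into a relative one. The next corollary gives an accuracy
that is always available in nearly linear time.

\begin{corollary}\label{cor:linear}
Theorem~\ref{thm:lp} runs in time $\Ot(\nnz(A))$ for the tolerances
\[
E_{ij}=\frac{|A_{ij}|}{\sqrt{\min\{\nnz(A_{i:}),\nnz(A_{:j})\}}},\qquad
f_i=\frac{|b_i|}{\sqrt{\nnz(A_{i:})}} .
\]
\end{corollary}
\begin{proof}
In the ratio matrix, row $i$ has norm at most $2\,\nnz(A_{i:})$ and column $j$
has norm at most $\nnz(A_{:j})$. The last column has norm at most
$\sqrt{\nnz(A)}$.
\end{proof}

\subsection{$\ell_1$-$\ell_1$ games}

Giving all payoffs the same absolute tolerance removes the polynomial
dependence on the largest payoff.

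\begin{theorem}\label{thm:games}
For $A\in\R^{m\times n}$ and $\eps>0$, we can find $x\in\Delta^n$ and
$y\in\Delta^m$ with $\max_i[Ax]_i-\min_j[A^\top y]_j\le\eps$ in time
\[
\Ot\big(\nnz(A)+\snorm{A}/\eps\big)
\le\Ot\big(\nnz(A)+\sqrt{m+n}\,\norm{A}_F/\eps\big).
\]
\end{theorem}
\begin{proof}
By scaling, it suffices to reach error $O(1)$ in time
$\Ot(\nnz(A)+\snorm{A})$. By bisection and the symmetry between the players,
it suffices to do the following for a given $v$ with $|v|\le\norm{A}_{\max}$:
find $x\in\Delta^n$ with $Ax\le(v+O(1))\one$, or conclude that no
$x\in\Delta^n$ has $Ax\le v\one$.

Call a row or column \emph{short} if its Euclidean norm is less than $|v|$. If
$v>0$, a short column is itself a solution, and short rows are always
satisfied and can be deleted. If $v<0$, a short row proves infeasibility, and
short columns can be deleted because all their entries exceed $v$. So either
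we are done, or the remaining dimensions satisfy $(m'+n')|v|\le\snorm{A}$.

Let $\eta=1/(|v|+8)$. Apply Theorem~\ref{thm:lp}, with $R=1$ and
$\delta=\eta$, to the remaining constraints $Ax\le v\one$ together with
$\pm\one^\top x\le\pm1$. Use tolerance $\eta$ in the last two constraints and
tolerance $1$ for all other nonzero coefficients. The ratio matrix has
$\star$-norm at most
\[
\snorm{A}+O\big((m'+n')(1+|v|)\big)=O(\snorm{A}+m+n).
\]
Outcome (ii) proves infeasibility. In outcome (i) we have
$|\norm{x}_1-1|\le4\eta$ and $Ax\le(v+\norm{x}_1+2)\one$. Since $\eta|v|\le1$,
the point $x/\norm{x}_1$ is as required.
\end{proof}

\subsection{Linear separation and positive programs}

Let the rows of $A$ be data points multiplied by their labels. A separating
hyperplane is a vector $x$ with $Ax>0$.

\begin{corollary}\label{cor:sep}
Let $\gamma\in(0,1]$ and $R\ge1$. Suppose some $x^\star$ with
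$\norm{x^\star}_1\le R$ satisfies $Ax^\star\ge\one$ and
$Ax^\star\ge\gamma|A||x^\star|$. Then we can find $x$ with
$Ax\ge\frac14\one$ in time $\Ot(\nnz(A)+D(A)/\gamma)$.
\end{corollary}
\begin{proof}
The positive and negative parts of $x^\star$ satisfy
\[
-A(x^+-x^-)+\tfrac\gamma2|A|(x^++x^-)\le-\tfrac12\one .
\]
Apply Theorem~\ref{thm:lp} to this system, with tolerance $\frac\gamma2|A|$ on
both blocks, $f=\frac18\one$ and $\delta=\frac18$. Return $x^+-x^-$.
\end{proof}

By H\"older's inequality, $|A_{i:}||x|\le\norm{A_{i:}}_{p^*}\norm{x}_p$, where
$1/p+1/p^*=1$. So $\gamma$ can be taken to be the normalized margin of
$x^\star$ in any $\ell_p$ norm, after any rescaling of the features. The
algorithm needs to know neither the norm nor the rescaling.

\begin{corollary}\label{cor:mpc}
Let $A$ consist of nonnegative blocks $P$ and $C$, one above the other. In
time $\Ot(\nnz(A)+D(A)/\eps)$ we can find $x\ge0$ with $Px\le(1+\eps)\one$ and
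$Cx\ge\one$, or conclude that no $x\ge0$ has $Px\le\one$ and $Cx\ge\one$. The
hidden factors depend only on $m$, $n$ and $\eps$.
\end{corollary}
\begin{proof}
Assume $\eps\le1/4$. A variable that appears in no packing constraint can be
made large, and removed along with the covering constraints that contain it.
Rescale the others so that $\max_iP_{ij}=1$. Every solution now lies in
$[0,1]^n$. Set aside the covering constraints that have a coefficient of at
least $n/\eps$, and apply Corollary~\ref{cor:rel} with $R=n$ and
$\delta=\eps$. If it returns a point $x$, then
$\frac{1+\eps}{1-2\eps}x+\frac{\eps}{n}\one$ satisfies all covering
constraints, including those set aside. It satisfies the packing constraints
up to a factor $1+O(\eps)$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Extensions}\label{sec:ext}

Section~\ref{ssec:norm} shows that norm constraints have small linear
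descriptions that withstand relative errors. Section~\ref{ssec:pq} uses them
to solve $\ell_p$-$\ell_q$ games. Section~\ref{ssec:cg} compares the resulting
rate with the cost of solving linear systems.

\subsection{Norm constraints}\label{ssec:norm}

The following lemma builds on the polyhedral approximation of the second-order
cone by Ben-Tal and Nemirovski~\cite{BN01}. We need its stability under
perturbation, so we give a proof in Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
Let $p\in[1,\infty]$, and let $\eta>0$ be smaller than an absolute constant.
In time $\Ot(n)$ we can construct a homogeneous system of linear inequalities
in nonnegative variables $x\in\R^n$, $\tau\in\R$ and auxiliary variables. It
has $\Ot(n)$ nonzero coefficients, each at most $\poly(n/\eta)$ in magnitude,
and the following hold for some $\eta'=\eta/O(\log(n/\eta))$.
\begin{enumerate}
\item[(a)] Every $(x,\tau)\ge0$ with $\norm{x}_p\le\tau$ extends to an exact
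solution of $\ell_1$ norm at most $\tau\,\poly(n/\eta)$.
\item[(b)] Every $(\eta',\delta)$-feasible point satisfies
$\norm{x}_p\le(1+O(\eta))\tau+\delta\,\poly(n/\eta)$.
\end{enumerate}
\end{lemma}

Thus a norm constraint on $n$ variables can be added to the programs of
Corollary~\ref{cor:rel} at an extra cost of $\Ot(n/\eps)$.

\subsection{$\ell_p$-$\ell_q$ games}\label{ssec:pq}

\paragraph{Setup.}
Let $p,q\in[1,\infty]$. Let $\mathcal X$ be the unit $\ell_p$ ball in $\R^n$
or the simplex $\Delta^n$. Let $\mathcal Y$ be the unit $\ell_q$ ball in
$\R^m$ or the simplex $\Delta^m$. The payoff is
$\varphi(x,y)=y^\top Ax+c^\top x-b^\top y$, and we are given a bound
\[
L\ge\max_{x\in\mathcal X,\,y\in\mathcal Y}
\big(|y|^\top|A||x|+|c|^\top|x|+|b|^\top|y|\big).
\]
When $b$ and $c$ vanish, this maximum is $\norm{A}_{\max}$ for
$\ell_1$-$\ell_1$ games and $\max_i\norm{A_{i:}}_2$ for $\ell_2$-$\ell_1$
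games. It is $\max_i\norm{A_{i:}}_1$ for $\ell_\infty$-$\ell_1$ games, and at
most $\norm{A}_F$ for $\ell_2$-$\ell_2$ games.

\begin{theorem}\label{thm:pq}
We can find $x\in\mathcal X$ and $y\in\mathcal Y$ with
$\max_{y'\in\mathcal Y}\varphi(x,y')-\min_{x'\in\mathcal X}\varphi(x',y)
\le\eps$ in time
\[
\Ot\big(\nnz(A)+D(A)L/\eps\big)
\le\Ot\big(\nnz(A)+\sqrt{\nnz(A)(m+n)}\,L/\eps\big).
\]
\end{theorem}
\begin{proof}
Scale so that $L=1$, and assume $\eps\le2$. By symmetry and the minimax
theorem, it suffices to find an $\eps/2$-optimal $x$. Suppose first that both
domains are balls. We must minimize $\norm{Ax-b}_{q^*}+c^\top x$ over
$\norm{x}_p\le1$, and the optimal value $\mathrm{OPT}$ lies in $[-1,1]$. For
$v\in[-1,1]$, consider the following system in nonnegative variables, where
$x$ stands for $x^+-x^-$:
\begin{gather*}
x^++x^-\le\xi,\qquad \norm{\xi}_p\le\tau_0\le1,\\
\pm(Ax-b)\le t,\qquad \norm{t}_{q^*}\le\tau,\qquad \tau+c^\top x\le v .
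\end{gather*}
Replace the two norm constraints using Lemma~\ref{lem:norm}, with $\eta$ a
small multiple of $\eps$. The resulting matrix has $\Ot(\nnz(A))$ nonzeros,
and its parameter $D$ is $\Ot(D(A))$. For $v\ge\mathrm{OPT}$ the system has an
exact solution of norm $\poly(mn/\eps)$.

Apply Corollary~\ref{cor:rel} with the smaller of the two accuracies $\eta'$
and a sufficiently small $\delta=1/\poly(mn/\eps)$. Any point it returns has
$\norm{x^++x^-}_p\le1+O(\eta)$. Since $L=1$, both
$\norm{\,|A|(x^++x^-)+|b|\,}_{q^*}$ and $|c|^\top(x^++x^-)$ are $O(1)$. The
last constraint then gives $\tau=O(1)$ and $\tau+c^\top x\le v+O(\eta)$. Taking
norms in
\[
|Ax-b|\le t+\eta'\big(t+|A|(x^++x^-)+|b|\big)+\delta\one
\]
gives $\norm{Ax-b}_{q^*}\le\tau+O(\eta)$. Rescaling $x$ into the ball changes
the objective by $O(\eta)$. Bisection on $v$ thus yields a point of value at
most $\mathrm{OPT}+O(\eta)$.

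If $\mathcal X=\Delta^n$, drop $x^-$ and replace the first line of constraints
by $\one^\top x=1$. If $\mathcal Y=\Delta^m$, replace the second line by
$Ax-b\le(\tau-1)\one$ and $\tau-1+c^\top x\le v$. The same estimates apply.
\end{proof}

\subsection{Comparison with linear system solvers}\label{ssec:cg}

Let $G\in\R^{n\times n}$ have at most $\nu$ nonzeros in each row and column,
and singular values in $[1/\kappa,1]$. Its rows and columns have $\ell_1$ norm
at most $\sqrt\nu$, so $|G|$ has spectral norm at most $\sqrt\nu$. For a unit
vector $b$, the $\ell_2$-$\ell_2$ game with payoff $y^\top(Gx-b/\kappa)$ has
value zero and admits $L=\sqrt\nu+1$. A $1/(2\kappa)$-optimal $x$ satisfies
$\norm{G(\kappa x)-b}_2\le1/2$. Repeating on the residual solves $Gx=b$ to
high accuracy.

By Theorem~\ref{thm:pq}, each repetition takes time
$\Ot(n\sqrt\nu\cdot\sqrt\nu\,\kappa)=\Ot(n\nu\kappa)$. This is the standard
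bound for conjugate gradients on the normal equations, whose number of
matrix-vector products is optimal~\cite{DEM26}. So, at any sparsity level, a
polynomial improvement of the term $D(A)/\eps$ on these instances would give a
polynomial improvement over that bound. This is evidence that the rate is the
right one when $1/\eps$ is a small power of the dimension. It is not an
unconditional lower bound. Wu and Fang~\cite{WF26} use a related reduction to
prove matrix-vector lower bounds for matrix games.

\appendix
\part*{Appendix}

\section{The compensation formula}\label{app:comp}

We prove~\eqref{eq:comp}. Condition on the history at the start of a round.
This fixes $h$, the rates $\lambda_e$, their sum $\Lambda$, and the functions
$\phi_e(t)$ of the elapsed time $t\in[0,h)$. The round ends with a sample of
$e$ at time $t<h$ with density $\lambda_e\exp(-\Lambda t)$. It is still
running at time $t<h$ with probability $\exp(-\Lambda t)$. So its contribution
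to each side of~\eqref{eq:comp} has conditional expectation
\[
\int_0^h\exp(-\Lambda t)\sum_e\lambda_e\phi_e(t)\,dt .
\]
Summing over the at most $H$ rounds proves the formula. We may restrict it to
the rounds whose starting state meets a given condition, by including the
indicator of that condition in $\phi_e$.

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Let $\kappa=\eta/n$, $k=\lceil\log_2(\log(2/\kappa)/\eta)\rceil$ and
$\eta'=\eta/k$. Let $\alpha$ be the largest multiple of $2^{-k}$ with
$\alpha\le1/p$ and $\alpha<1$. Write $\alpha=\sum_{l=1}^k\beta_l2^{l-1-k}$
with $\beta_l\in\{0,1\}$.

\paragraph{Reduction to geometric means.}
For each $j$ introduce variables $u_j,g_{j1},\dots,g_{jk}$, each constrained
to lie in $[\kappa\tau,\tau]$, and put $g_{j0}=\tau$. Impose
\begin{equation}\label{eq:tower}
\sum_ju_j\le(1+\eta)\tau,\qquad x_j\le g_{jk},\qquad
g_{jl}\le\begin{cases}\sqrt{g_{j,l-1}\,u_j}&\text{if }\beta_l=1,\\
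\sqrt{g_{j,l-1}\,\tau}&\text{if }\beta_l=0.\end{cases}
\end{equation}

\paragraph{Linear description of a geometric mean.}
For every $\lambda>0$, the constraint $g\le\sqrt{ab}$ is equivalent to
\[
\norm{(2g,\ \lambda a-b/\lambda)}_2\le h,\qquad h:=\lambda a+b/\lambda .
\]
We replace each square-root constraint in~\eqref{eq:tower} by one copy of the
following system for each power of two $\lambda\in[\kappa/4,4/\kappa]$. It has
new nonnegative variables $s_i,t_i$ for $0\le i\le k$. With
$\psi_i=\pi/2^{i+1}$, it reads
\begin{gather*}
s_0\ge2g,\qquad t_0\ge\pm(\lambda a-b/\lambda),\qquad
s_k\le h,\qquad t_k\le\psi_kh,\\
s_i\ge s_{i-1}\cos\psi_i+t_{i-1}\sin\psi_i,\qquad
t_i\ge\pm(t_{i-1}\cos\psi_i-s_{i-1}\sin\psi_i)\qquad(1\le i\le k).
\end{gather*}
The whole system is homogeneous and has $O(nk^2\log(1/\kappa))$ nonzero
coefficients, each of magnitude $O(1/\kappa)$.

\paragraph{Proof of (a).}
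The case $\tau=0$ is trivial, so let $\tau=1$. Take
$u_j=\max\{x_j^p,\kappa\}$, or $u_j=\kappa$ if $p=\infty$. Define the $g_{jl}$
by equality in~\eqref{eq:tower}. They lie in $[\kappa,1]$, and
$g_{jk}=u_j^\alpha\ge x_j$.

Choose each $s_i$ and $t_i$ as small as possible. Then $(s_i,t_i)$ is obtained
from $(s_{i-1},t_{i-1})$ by a clockwise rotation through $\psi_i$, possibly
followed by a reflection in the first axis. Its length therefore stays at most
$h$, and by induction its polar angle lies in $[0,\psi_i]$. Hence $s_k\le h$
and $t_k\le\psi_kh$. All variables are $O(1/\kappa)$.

\paragraph{Proof of (b).}
The constraints $x_j\le g_{jk}\le\tau$ give $x_j=O(\tau+\delta)$. This proves
(b) when $\tau\le\delta/(\eta'\kappa)$. Otherwise we rescale so that $\tau=1$
and $\delta\le\eta'\kappa$. Then all $u_j$ and $g_{jl}$ lie in $[\kappa/2,2]$.

Consider one constraint $g\le\sqrt{ab}$. One of our values of $\lambda$ is
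within a factor $\sqrt2$ of $\sqrt{b/a}$. For this value,
$\kappa\le2\sqrt{ab}\le h\le3\sqrt{ab}$. Let $L_i=\norm{(s_i,t_i)}_2$.
Rotations preserve length, so $(\eta',\delta)$-feasibility gives
\begin{gather*}
L_k\le(1+O(\eta'+2^{-k}))h+O(\delta),\qquad
L_{i-1}\le(1+O(\eta'))L_i+O(\delta),\\
\norm{(2g,\ \lambda a-b/\lambda)}_2\le(1+O(\eta'))L_0+O(\eta'h+\delta).
\end{gather*}
We have $k\eta'=\eta$, $2^{-k}\le\eta$ and $k\delta\le\eta h$, so the last
norm is at most $(1+O(\eta))h$. Squaring gives $4g^2\le4ab+O(\eta)h^2$, that
is, $g\le(1+O(\eta))\sqrt{ab}$.

Each square root in~\eqref{eq:tower} halves the logarithmic error inherited
from the previous level. Hence $g_{jk}\le(1+O(\eta))u_j^\alpha$. Since
$0\le1/p-\alpha\le2^{-k}$ and $u_j\ge\kappa/2$, the choice of $k$ gives
$u_j^\alpha\le\exp(\eta)\,u_j^{1/p}$. It follows that
$x_j\le(1+O(\eta))u_j^{1/p}$. Finally $\sum_ju_j\le1+O(\eta)$, so
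$\norm{x}_p\le1+O(\eta)$. \qed

\end{document}
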